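# A note on the proximal point method with alternating inertia

Claude

*Autonomous unpublished manuscript*

**Abstract** Mu and Peng studied a *proximal point method* (PPM) in which every second step is inertial. Consider a maximal monotone operator on $\Re^n$ that has a zero, a fixed proximal parameter, and inertial stepsizes in $[0,1]$. In this setting their main theorem gives two contraction inequalities, convergence of the iterates, and $O(1/k)$ and $o(1/k)$ bounds on the best squared residual. We give a short, self-contained proof of the whole theorem, with the same constants. The iteration is written as one equation, and squaring it shows that the squared distance to a solution plus the squared residual never increases, even at an inertial step. The same identity also yields convergence of the iterates for stepsizes in $[0,\sqrt2]$, although the contraction inequalities can fail above $1$. For every constant stepsize above $\sqrt2$, the method diverges on an example in the plane.

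## 1. Introduction

Throughout this note, $T:\Re^n\rightrightarrows\Re^n$ is a maximal monotone operator, and the problem

$$\text{find } x^*\in\Re^n \text{ with } 0\in T(x^*) \tag{1}$$

is assumed to have a nonempty solution set $T^{-1}(0)$. Fix $\lambda>0$. By Minty's theorem [8], every $z\in\Re^n$ determines exactly one point $x=J_{\lambda T}(z)$ with $z-x\in\lambda T(x)$. The *proximal point method* (PPM, [7, 11]) solves (1) by iterating $J_{\lambda T}$.

The *inertial PPM* of Alvarez and Attouch [1] applies $J_{\lambda T}$ to the extrapolated point $x^k+\alpha_k(x^k-x^{k-1})$. It converges when the stepsizes $\alpha_k\ge0$ are nondecreasing and bounded by a constant less than $1/3$. Mu and Peng [9] proposed to extrapolate only at odd indices. Their method starts from any $x^0\in\Re^n$ and sets, for $k\ge0$,

$$x^{k+1}=J_{\lambda T}(\bar x^k),\qquad
\bar x^k:=\begin{cases}x^k, & k\text{ even},\\ x^k+\alpha_k(x^k-x^{k-1}), & k\text{ odd}.\end{cases} \tag{2}$$

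Their main result [9, Theorem 1], restated as Theorem 1 below, gives convergence and rates for arbitrary $\alpha_k\in[0,1]$. The existence of a solution is left implicit there, and is necessary for the convergence assertion.

The closest later work is that of Iutzeler and Hendrickx [5, Section 3.3]. They extended the convergence assertion to averaged operators and pointed out that alternating inertia amounts to alternating relaxation. Iutzeler and Malick [6] studied descent of function values for the corresponding proximal gradient method. Pischke [10] obtained quantitative versions of the results in [5, 9] through *partial* Fejér monotonicity. This notion captures the pattern of those proofs: the even iterates approach each solution monotonically, and a separate estimate ties the odd iterates to them.

In this note, we measure the progress of an iterate and its residual together. The resulting energy is nonincreasing along the whole sequence, which follows from squaring one equation (Section 2). All parts of the theorem of Mu and Peng then take a few lines each (Section 3). Once the iterates are defined, the proof uses only the definition of maximal monotonicity and the Bolzano–Weierstrass theorem. After the proof we compare it with the earlier arguments and record two by-products, namely a last-iterate rate for stepsizes in $[0,1]$ and convergence for stepsizes in $[0,\sqrt2]$.

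## 2. Features of the alternating iteration

The stepsizes with even index do not occur in (2), so we set $\alpha_k=0$ for even $k$. Define the residuals by

$$u^0:=0,\qquad u^{k+1}:=\bar x^k-x^{k+1}\in\lambda T(x^{k+1})\quad(k\ge0). \tag{3}$$

Given $x^*\in T^{-1}(0)$, define the energy

$$E_k:=\|x^k-x^*\|^2+\|u^k\|^2 .$$

**Lemma 1** (Decrease of the energy)
*Let $\{x^k\}$ be generated by (2) with $0\le\alpha_k\le1$ for all $k$. For every $x^*\in T^{-1}(0)$ and $k\ge0$,*

$$E_{k+1}\le E_k\qquad\text{and}\qquad E_{2k+1}\le\|x^{2k}-x^*\|^2. \tag{4}$$

*Proof*
For odd $k$ we have $\bar x^{k-1}=x^{k-1}$, so $x^k-x^{k-1}=-u^k$. Hence, for every $k\ge0$, both sides of

$$x^{k+1}+u^{k+1}=x^k-\alpha_ku^k \tag{5}$$

equal $\bar x^k$. Subtract $x^*$ and take squared norms. With $s_k:=\langle x^k-x^*,u^k\rangle$, this gives

$$E_{k+1}+2s_{k+1}=\|x^k-x^*\|^2+\alpha_k^2\|u^k\|^2-2\alpha_ks_k. \tag{6}$$

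Every $s_k$ is nonnegative, by (3) and the monotonicity of $T$. Thus $E_{k+1}\le\|x^k-x^*\|^2+\alpha_k^2\|u^k\|^2$. This gives (4), since $\alpha_k^2\le1$ and $\alpha_{2k}=0$. $\square$

The next example shows why the residual is included in the energy.

**Example 1** (the distance alone can increase)
Let $T=\partial f$ with $f(x)=\max\{2x,-x\}$ on $\Re$, so that $x^*=0$ is the only solution. Take $\lambda=1$, $\alpha_1=1$ and $x^0=2$. Then $x^1=0$, $\bar x^1=-2$ and $x^2=-1$, so the method reaches the solution and leaves it. The residuals are $u^1=2$ and $u^2=-1$, and the energies are $E_0=4$, $E_1=4$ and $E_2=2$.

Two remarks concern the origin of the ingredients.

(i) Expanding a square and discarding a cross term by monotonicity is the classical way to show that a resolvent is firmly nonexpansive [8, 11]. In (5), this device acts on both sides at once, because the residuals appear with opposite signs.

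(ii) Equation (5) is a form of the link between alternating inertia and relaxation noted in [5]. It implies that $\{\bar x^k\}$ follows the relaxed PPM (cf. [4]), with relaxation parameter $1+\alpha_{k+1}$ at step $k$. We use no result about that method.

## 3. Convergence from a single energy

We now prove the theorem of Mu and Peng in full.

**Theorem 1** (Contraction, convergence and rates; [9, Theorem 1])
*Let $T^{-1}(0)\ne\emptyset$, $\lambda>0$ and $0\le\alpha_k\le1$ for all $k$. For every $x^0\in\Re^n$, the sequence generated by (2) has the following properties.*

*(i) For all $x^*\in T^{-1}(0)$ and $k\ge0$,*

$$\|x^{2k+2}-x^*\|^2\le\|x^{2k}-x^*\|^2-\|x^{2k+2}-\bar x^{2k+1}\|^2, \tag{7}$$

$$\|x^{2k+3}-x^*\|^2\le\|x^{2k}-x^*\|^2-\|x^{2k+2}-\bar x^{2k+1}\|^2. \tag{8}$$

*(ii) The sequence $\{x^k\}$ converges to a point $x^\infty\in T^{-1}(0)$.*

*(iii) Let $m_k:=\min_{0\le i\le k-1}\|x^{2i+2}-\bar x^{2i+1}\|^2$. Then $m_k\le\|x^0-x^*\|^2/k$ for all $x^*\in T^{-1}(0)$ and $k\ge1$, and $m_k=o(1/k)$ as $k\to\infty$.*

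*Proof*
(i) By (4), $E_{2k+2}\le E_{2k+1}\le\|x^{2k}-x^*\|^2$, which is (7). Then (8) follows, because $\|x^{2k+3}-x^*\|^2\le E_{2k+3}\le\|x^{2k+2}-x^*\|^2$.

(ii) By (7), the numbers $\|x^{2k}-x^*\|^2$ decrease to a limit, and $u^{2k}\to0$. So some subsequence of $\{(x^k,u^k)\}$ tends to a point $(x^\infty,0)$. Whenever $v\in\lambda T(y)$, the inequality $\langle x^k-y,u^k-v\rangle\ge0$, valid for $k\ge1$, passes to this limit. Maximality therefore gives $0\in T(x^\infty)$. Now take $x^*=x^\infty$. Then $\{E_k\}$ is nonincreasing and has a subsequence tending to $0$, so $\|x^k-x^\infty\|^2\le E_k\to0$.

(iii) For $0\le j<k$, summing (7) over the indices $j,\dots,k-1$ gives

$$(k-j)\,m_k\le\|x^{2j}-x^*\|^2. \tag{9}$$

The choice $j=0$ is the first claim. The choice $j=\lfloor k/2\rfloor$ and $x^*=x^\infty$ gives $k\,m_k\le2\|x^{2\lfloor k/2\rfloor}-x^\infty\|^2\to0$. $\square$

The cluster point argument in (ii) is the standard one for Fejér monotone sequences [2, Chapter 5], applied here to the pairs $(x^k,u^k)$. Telescoping and halving the index, as in (iii), appear in [9]. The earlier arguments are also elementary and rest on the same inequalities $s_k\ge0$, so we specify which steps have been removed.

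(a) *The original proof.* To reach (7), the proof in [9] invokes a contraction lemma for the PPM three times. It expands the extrapolated point, adds two estimates, and completes a square to absorb the term $\langle x^{2k+2}-x^{2k+1},x^{2k+1}-x^{2k}\rangle$. Here that term never appears. The two rates also come from the single bound (9), with no appeal to the Cauchy criterion for a series.

(b) *The averaged operator argument.* The shortest form of the existing argument known to us belongs to the setting of [5, 10]. It first establishes firm nonexpansiveness of $J_{\lambda T}$ and applies it to each of the two steps. It handles the extrapolation by the identity
$$\|(1+\alpha)a-\alpha b\|^2=(1+\alpha)\|a\|^2-\alpha\|b\|^2+\alpha(1+\alpha)\|a-b\|^2,$$
or by the resulting nonexpansiveness of $(1+\alpha)J_{\lambda T}-\alpha I$. It then proves convergence of the even iterates and transfers it to the odd ones. Here the one expansion (6) replaces both operator estimates, and there is no transfer step.

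(c) *Reduction to the relaxed PPM.* One can obtain part (ii) by applying the Krasnosel'skiĭ–Mann theorem [2, Chapter 5] to $\{\bar x^k\}$ and returning to $\{x^k\}$ through the continuity of $J_{\lambda T}$. Written out, this route needs the operator estimates of (b) as well as the cluster point argument, and parts (i) and (iii) still have to be derived.

The rest of this section is not needed for Theorem 1. It shows what more can be obtained by also applying monotonicity to two consecutive iterates.

**Lemma 2** (Comparison of consecutive residuals)
*Let $\{x^k\}$ be generated by (2) with nonnegative stepsizes. For every $k\ge1$,*

$$(1-\alpha_k)\|u^k-u^{k+1}\|^2\le(1+\alpha_k)\left(\|u^k\|^2-\|u^{k+1}\|^2\right). \tag{10}$$

*Proof*
The right side minus the left side equals $2\langle u^{k+1}+\alpha_ku^k,\,u^k-u^{k+1}\rangle$. By (5), which holds for all stepsizes, this is $2\langle x^k-x^{k+1},u^k-u^{k+1}\rangle$. It is nonnegative by (3) and monotonicity. $\square$

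**Corollary 1** (Last-iterate rate)
*Under the assumptions of Theorem 1, for all $x^*\in T^{-1}(0)$ and $k\ge2$,*

$$\|x^k-\bar x^{k-1}\|^2\le\frac{\|x^0-x^*\|^2}{\lfloor k/2\rfloor},$$

*and $\|x^k-\bar x^{k-1}\|^2=o(1/k)$ as $k\to\infty$.*

*Proof*
By (10), $\{\|u^k\|\}_{k\ge1}$ is nonincreasing. Hence $\|u^k\|^2\le m_{\lfloor k/2\rfloor}$, and Theorem 1(iii) applies. $\square$

Corollary 1 is the counterpart for (2) of known residual estimates for relaxed iterations; see Davis and Yin [3]. We have not seen the following result in the literature.

**Corollary 2** (Convergence for larger stepsizes)
*Let $T^{-1}(0)\ne\emptyset$, $\lambda>0$ and $0\le\alpha_k\le\sqrt2$ for all $k$. For every $x^0\in\Re^n$, the sequence generated by (2) converges to a point of $T^{-1}(0)$.*

*Proof*
Fix $x^*\in T^{-1}(0)$. Neither (6) nor $s_k\ge0$ requires an upper bound on the stepsizes. For $k\ge1$, use (6) at the indices $2k$ and $2k+1$, together with $\alpha_{2k+1}^2\le2$, to get

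$$E_{2k+1}+2s_{2k+1}=E_{2k}-\|u^{2k}\|^2,\qquad E_{2k+2}+2s_{2k+2}\le E_{2k+1}+\|u^{2k+1}\|^2 .$$

Adding both relations to (10) at the index $2k$ yields

$$E_{2k+2}+2s_{2k+1}+2s_{2k+2}+\|u^{2k}-u^{2k+1}\|^2\le E_{2k}. \tag{11}$$

Therefore $\{x^{2k}\}$ is bounded, $s_k\to0$, and $u^{2k}-u^{2k+1}\to0$. Since $x^{2k+1}=x^{2k}-u^{2k+1}$, we have

$$\|u^{2k+1}\|^2=s_{2k}-s_{2k+1}+\langle x^{2k}-x^*,\,u^{2k+1}-u^{2k}\rangle\to0,$$

and so $u^{2k}\to0$ as well. As in Theorem 1(ii), a subsequence of $\{(x^{2k},u^{2k})\}$ tends to some $(x^\infty,0)$ with $0\in T(x^\infty)$. For $x^*=x^\infty$, inequality (11) then forces $E_{2k}\to0$. Since $E_{2k+1}\le E_{2k}$, we conclude that $x^k\to x^\infty$. $\square$

**Example 2** (the bounds $1$ and $\sqrt2$ cannot be raised)
First let $T$ be the normal cone operator of $\{0\}$, so that $J_{\lambda T}\equiv0$, and let $x^0\ne0$. For $k=0$, both (7) and (8) read $0\le(1-\alpha_1^2)\|x^0\|^2$. They fail whenever $\alpha_1>1$.

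Next let $\alpha_k=\alpha>\sqrt2$ for all odd $k$, and choose $t>0$ with $t^2<\alpha^2-2$. Identify $\Re^2$ with $\mathbb C$ and put $T(x)=\mathrm{i}tx/\lambda$. This linear map is skew-symmetric, hence maximal monotone, and its only zero is $0$. From $J_{\lambda T}(x)=x/(1+\mathrm{i}t)$ we obtain

$$x^{2k+2}=\frac{1-\mathrm{i}\alpha t}{(1+\mathrm{i}t)^2}\,x^{2k},\qquad
\left|\frac{1-\mathrm{i}\alpha t}{(1+\mathrm{i}t)^2}\right|^2=\frac{1+\alpha^2t^2}{1+2t^2+t^4}>1 .$$

The iterates are therefore unbounded for every $x^0\ne0$.

## 4. Concluding remarks

We have derived the theorem of Mu and Peng from equation (5), which treats ordinary and inertial steps alike. For stepsizes in $[0,1]$, the iterates $x^k$ can move away from a solution $x^*$, but the pairs $(x^k,u^k)$ never move away from $(x^*,0)$. With one more use of monotonicity, the same identity shows that $\sqrt2$ is the largest uniform bound on the stepsizes that guarantees convergence for all solvable problems (1) in all finite dimensions. For stepsizes in $(1,\sqrt2]$ we have claimed convergence only, and we have not determined the best residual rates in that range.
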